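# ON THE INCREMENTAL AND THE OPTIMAL LOW RANK ORTHOGONAL APPROXIMATION OF TENSORS: A SHARP LOGARITHMIC GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real tensor of order $N\ge3$ can be approximated by $r$ completely orthogonal rank-1 terms incrementally, by taking at each step the best term orthogonal to the previous ones. We determine how much this procedure can lose, measured by the squared norm of the approximation. The optimum never exceeds the incremental value by more than a factor $N^2(1+\frac12+\cdots+\frac1r)$. For fixed $N$ and $r\to\infty$, the worst-case factor is $(c_N+o(1))\ln r$. For odd $N$, $c_N=N^2$. For even $N$ the constant is strictly smaller and is determined by a constrained form of Bernstein's inequality; for instance, $c_4=1120/81$. The worst case is approached by symmetric tensors for which every step is unique up to signs and the result is a fixed point of the LROAT algorithm.

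**Key words.** multilinear algebra, low rank orthogonal approximation, maximal diagonality, greedy algorithm, Bernstein inequality

**AMS subject classifications.** 15A69, 41A17, 68W25

## 1. Introduction.

Chen and Saad [3] showed that every real tensor has an optimal approximation by $r$ completely orthogonal rank-1 terms, provided $r$ does not exceed its smallest dimension. They proposed an alternating polar decomposition method, LROAT, to compute it. The convergence of such methods has since been studied in detail [8], but the quality of the limit depends on the initial guess.

In one experiment, Chen and Saad compare LROAT with the incremental rank-1 approximation and observe that the latter returns vectors that are not orthogonal. The natural repair is to require each new term to be orthogonal to the earlier ones. This gives a feasible point for their problem, and it is optimal for matrices and for tensors that admit an SVD (see Zhang and Golub [17]). We ask how far from optimal it can be for a general tensor.

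Kolda [9, 10] studied greedy procedures under several notions of orthogonality and showed by examples that the Eckart–Young theorem does not carry over. Ribot et al. [14] investigated when successive rank-1 approximations yield a decomposition. Mu, Hsu and Goldfarb [12] gave recovery guarantees for constrained deflation when the tensor is a small perturbation of an orthogonally decomposable one. For arbitrary tensors, Yang [16] proved approximation bounds for a different algorithm, and Fahrbach and Ghadiri [4] established tight ratios for greedy methods in the Tucker model. For the procedure considered here, we know of no earlier bound beyond the trivial factor $r$. The discrete analogue is weighted $N$-dimensional matching, where the greedy method loses at most a factor $N$ [11]. One might therefore expect a bound independent of $r$. There is none.

Let $\rho_N(r)$ be the worst ratio between the squared norms of the optimal and the incremental approximation, over real tensors of order $N\ge3$. Let $H_r=1+\frac12+\cdots+\frac1r$. Our results are as follows.

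1. For all $r$, $\rho_N(r)\le N^2H_r$ (Theorem 3.2).

2. For fixed $N$ and $r\to\infty$,
$$\rho_N(r)=(c_N+o(1))\ln r,\qquad c_N=N^2-\frac{N^2-\beta_N^2}{N-1},\tag{1.1}$$
where $\beta_N$ solves the polynomial extremal problem (2.2) (Theorems 4.2 and 5.4). For odd $N$, $c_N=N^2$. For even $N$, $N^2-4\le c_N<N^2$. In particular, $c_3=9$ and $c_4=1120/81$.

3. The same asymptotic formula holds if only symmetric tensors are allowed, if ties are broken in the best way, or if the incremental approximation is refined by any number of LROAT iterations (Corollary 5.5).

Some ingredients have precedents. The weights in Section 3 resemble those used to compare 2-summing norms with $s$-numbers [13]. Chebyshev polynomials occur as extremal tensors in [1]. Section 5 exploits the small spectral norm of a random overcomplete sum of rank-1 terms, a phenomenon used in [5].

## 2. Preliminaries.

Throughout, tensors are real and $N\ge3$. The letter $C$ denotes constants that depend only on $N$, unless stated otherwise. The Euclidean norm is $|\cdot|$ and the $\ell_s$ norm is $|\cdot|_s$.

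**2.1. Trailing norms.** For $\mathcal A\in\mathbb R^{d_1\times\cdots\times d_N}$ and a tuple of vectors $\mathbf x=(x^{(1)},\dots,x^{(N)})$, write
$$\mathcal A(\mathbf x)=\langle\mathcal A,\,x^{(1)}\otimes\cdots\otimes x^{(N)}\rangle_F .$$
Fix an orthonormal basis $e_1,e_2,\dots$ in each mode, and let $F_k$ be the span of the $e_l$ with $l\ge k$. The mode is omitted from this notation. The $k$th *trailing norm* is
$$\nu_k(\mathcal A):=\max\{|\mathcal A(\mathbf x)| : x^{(n)}\in F_k,\ |x^{(n)}|=1\text{ for all }n\}.$$
For a symmetric tensor we use one basis in all modes, and we identify $\mathcal A$ with the homogeneous polynomial $\mathcal A(x):=\mathcal A(x,\dots,x)$. By Banach's theorem [2], $\nu_k(\mathcal A)$ is then the maximum of $|\mathcal A(x)|$ over unit vectors $x\in F_k$.

**2.2. The two approximations.** For $r\le\min_n d_n$, define
$$D_r(\mathcal A):=\max\sum_{i=1}^r\mathcal A(\mathbf u_i)^2,\tag{2.1}$$
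where $u_1^{(n)},\dots,u_r^{(n)}$ are orthonormal for each $n$. The optimal orthogonal approximation has squared norm $D_r(\mathcal A)$ and squared error $\|\mathcal A\|_F^2-D_r(\mathcal A)$ [3, Section 5.1]. The function $D_r^{1/2}$ is a seminorm. It is nondecreasing in $r$ and at most $\|\cdot\|_F$.

**Algorithm 1** (incremental orthogonal approximation). For $k=1,\dots,r$, choose unit vectors $x_k^{(n)}\perp x_1^{(n)},\dots,x_{k-1}^{(n)}$, $n=1,\dots,N$, that maximize $g_k:=|\mathcal A(\mathbf x_k)|$. Return $\sum_k\mathcal A(\mathbf x_k)\,x_k^{(1)}\otimes\cdots\otimes x_k^{(N)}$.

The result has squared norm $G_r:=\sum_{k\le r}g_k^2$. We define $\rho_N(r)$ as the supremum of $D_r/G_r$ over all nonzero tensors with $\min_nd_n\ge r$ and all runs of the algorithm. Bases that begin with the vectors $x_1^{(n)},\dots,x_r^{(n)}$ are called *adapted* to the run. In such bases $g_k=\nu_k(\mathcal A)$ for $k\le r$.

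**2.3. An extremal problem.** Call a real polynomial $q$ *admissible* if $|q(y)|\le(1+y^2)^{N/2}$ for all real $y$. Its degree is then at most $N$. Put
$$\beta_N:=\max\{q'(0): q\text{ is admissible and its coefficient of }y^{N-1}\text{ is }0\}.\tag{2.2}$$
The maximum exists by compactness. Passing to the odd part of $q$ shows that it is attained by an odd polynomial.

**LEMMA 2.1.** *For odd $N$, $\beta_N=N$. For even $N$, $N-2\le\beta_N<N$, and $\beta_4^2=256/27$. An admissible $q$ whose coefficient of $y^{N-1}$ is $\kappa$ satisfies $|q'(0)|\le\beta_N(1+|\kappa|)$.*

*Proof.* The function $\cos^N\theta\,q(\tan\theta)$ is a trigonometric polynomial of degree at most $N$, bounded by 1. Bernstein's inequality [18, Chapter X] gives $q'(0)\le N$, with equality only if this function is $\sin N\theta$, that is, $q(y)=\operatorname{Im}(1+\mathrm iy)^N$. This polynomial contains $y^{N-1}$ exactly when $N$ is even.

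For even $N$, the polynomial $\operatorname{Im}(1+\mathrm iy)^{N-2}$ is admissible, has degree $N-3$, and has slope $N-2$ at 0. For $N=4$, an odd competitor is a multiple of $y$, and $\max_y y/(1+y^2)^2=3\sqrt3/16$. The last claim follows because $(q-\kappa y^{N-1})/(1+|\kappa|)$ is admissible. □

The values and bounds for $c_N$ stated after (1.1) follow from this lemma.

## 3. A logarithmic bound.

Let $\Lambda$ be the diagonal matrix with entries $\Lambda_{ll}=\min\{l,r\}$. The $r$ largest eigenvalues of $\Lambda^{-1}$ sum to $H_r$. Hence
$$\sum_{i=1}^r|\Lambda^{-1/2}u_i|^2\le H_r\quad\text{for orthonormal }u_1,\dots,u_r.\tag{3.1}$$

**LEMMA 3.1.** *For any bases and any $\mathbf x$,*
$$|\mathcal A(\mathbf x)|\le\Big(\sum_{k=1}^r\nu_k(\mathcal A)^2\Big)^{1/2}\sum_{n=1}^N|\Lambda^{-1/2}x^{(n)}|\prod_{n'\ne n}|x^{(n')}|.$$

*Proof.* Let $P_k$ be the orthogonal projector onto $F_k$, so that $P_1+\cdots+P_r=\Lambda$. Put $\xi_k^{(n)}=P_k\Lambda^{-1}x^{(n)}$ and $S_k^{(n)}=\xi_k^{(n)}+\cdots+\xi_r^{(n)}$. Then $\mathbf S_1=\mathbf x$, $\mathbf S_{r+1}=0$ and $S_k^{(n)}\in F_k$. Each coordinate of $S_k^{(n)}$ is that of $x^{(n)}$ times a number in $[0,1]$, so $|S_k^{(n)}|\le|x^{(n)}|$. Changing one argument at a time gives
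$$|\mathcal A(\mathbf S_k)-\mathcal A(\mathbf S_{k+1})|\le\nu_k(\mathcal A)\sum_n|\xi_k^{(n)}|\prod_{n'\ne n}|x^{(n')}|.$$
Sum over $k$ and apply the Cauchy–Schwarz inequality, noting that $\sum_k|\xi_k^{(n)}|^2=|\Lambda^{-1/2}x^{(n)}|^2$. □

**THEOREM 3.2.** *For any bases, $D_r(\mathcal A)\le N^2H_r\sum_{k\le r}\nu_k(\mathcal A)^2$. In particular, $\rho_N(r)\le N^2H_r$.*

*Proof.* Apply Lemma 3.1 to each $\mathbf u_i$ in (2.1). Take the Euclidean norm over $i$ and use (3.1) in each mode. For the second claim, use adapted bases. □

If each step of Algorithm 1 attains only a fraction $\alpha$ of the maximum, then $\nu_k\le g_k/\alpha$ and the bound becomes $N^2H_r/\alpha^2$. This matters because exact steps are NP-hard [7].

A simple example shows where the logarithm comes from.

*Example 3.3.* Let $(\epsilon_{ik})$ be an $r\times r$ Hadamard matrix and let $f_1,\dots,f_{2r}$ be orthonormal. Put $w_i=\sum_k\epsilon_{ik}e_k/k$ and $g_k=(\sum_{l=k}^rl^{-2})^{1/2}$, and set
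$$\mathcal A=\sum_{i=1}^rw_i\otimes f_i^{\otimes(N-1)}+\sum_{k=1}^rg_k\,e_k\otimes f_{r+k}^{\otimes(N-1)}.$$
The spectral norm of any tensor $\sum_jv_j\otimes f_j^{\otimes(N-1)}$ is $\max_j|v_j|$, and $|P_kw_i|=g_k$. So Algorithm 1 may choose $(e_k,f_{r+k},\dots,f_{r+k})$ at step $k$, which gives $G_r=H_r$. On the other hand, each of the $r$ orthogonal tuples $(r^{-1/2}\sum_k\epsilon_{ik}e_k,f_i,\dots,f_i)$ has value $H_r/\sqrt r$. Thus $D_r\ge H_r^2$, and $\rho_N(r)\ge H_r$ for these $r$.

Here every competing term gathers a small contribution from every step of the algorithm, and the contributions add up before they are squared. The example does this in one mode. The sharp constant depends on how far it can be done in all modes at once.

## 4. The effect of parity.

By Lemma 2.1, the full slope $N$ for even $N$ requires the coefficient of $y^{N-1}$. In the tensor, this coefficient couples one competing vector with $N-1$ of the early vectors chosen by the algorithm. The first $k$ steps provide only $k^{N-1}$ such couplings, which is too few when $k^{N-1}$ is much smaller than $r$. We now make this precise.

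Fix a run with adapted bases, and an optimal family $\mathbf u_1,\dots,\mathbf u_r$ in (2.1). Let $r$ be large, $M=\lceil\ln r\rceil$, and $\lambda_k=\sum_{l\ge k}l^{-2}$. Then $1/k\le\lambda_k\le1/k+1/k^2$.

For each $l$, let $\theta_{kl}$, $k\ge1$, be the uniform probability distribution on the integers $k\in[l/M,\,l]$. Then $\theta_{kl}\le[(1-1/M)l]^{-1}$. For a vector $u$ put
$$\xi_k(u)=\sum_l\theta_{kl}u_le_l,\qquad S_k(u)=\sum_{k'\ge k}\xi_{k'}(u),$$
and apply these maps to tuples mode by mode. As before, $S_1(u)=u$, $S_k(u)\in F_k$ and $|S_k(u)|\le|u|$. In addition, $\xi_k(u)$ is supported on $[k,Mk]$. Define
$$I_{ik}=\mathcal A(S_k(\mathbf u_i))-\mathcal A(S_{k+1}(\mathbf u_i)),\qquad s_{ik}^2=\frac1N\sum_n|\xi_k(u_i^{(n)})|^2 .$$
Changing one argument at a time, and using orthonormality, we obtain
$$|I_{ik}|\le Ng_ks_{ik},\qquad\sum_is_{ik}^2\le\sum_l\theta_{kl}^2\le(1-1/M)^{-2}\lambda_k.\tag{4.1}$$

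**LEMMA 4.1.** *For each $k\le r$ there are numbers $\epsilon_{ik}\ge0$ such that*
$$|I_{ik}|\le(\beta_N+C\epsilon_{ik})\,g_ks_{ik},\qquad\sum_i\epsilon_{ik}^2\le2N(Mk)^{N-1}.$$

*Proof.* We may assume $g_k>0$. Split $u_i^{(n)}=a_i^{(n)}+b_i^{(n)}$, where $a_i^{(n)}$ holds the coordinates $l\le Mk$. Let $X_n$ be the matrix whose rows are the mode-$n$ fibers of $\mathcal A$ with all other indices in $[k,Mk]$, with the coordinates $l\le Mk$ of each fiber set to zero. It has at most $(Mk)^{N-1}$ rows, each of norm at most $g_k$. Put
$$\epsilon_{ik}^2=\sum_n\Big(|a_i^{(n)}|^2+g_k^{-2}|X_nu_i^{(n)}|^2\Big).$$
The bound on $\sum_i\epsilon_{ik}^2$ follows from Bessel's inequality.

Now fix $i$, drop it from the notation, and assume $s:=s_{ik}>0$. Write $\xi^{(n)}=\xi_k(u^{(n)})$ and consider
$$q(y)=g_k^{-1}\mathcal A(\mathbf b+y\boldsymbol\xi/s).$$
The vectors $b^{(n)}$ and $\xi^{(n)}$ are orthogonal and lie in $F_k$. By the arithmetic–geometric mean inequality,
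$$|q(y)|\le\prod_n\big(1+y^2|\xi^{(n)}|^2/s^2\big)^{1/2}\le(1+y^2)^{N/2},$$
so $q$ is admissible. Its coefficient of $y^{N-1}$ is at most
$$g_k^{-1}\sum_n|X_nu^{(n)}|\prod_{n'\ne n}\frac{|\xi^{(n')}|}{s}\le C\epsilon_{ik}$$
in modulus. Lemma 2.1 gives $|q'(0)|\le\beta_N+C\epsilon_{ik}$.

Finally, $I_{ik}$ is a sum of $N$ terms. The $n$th has argument $\xi^{(n)}$ in mode $n$, and $S_k(u^{(n')})$ or $S_{k+1}(u^{(n')})$ in each other mode $n'$. Both of these vectors are within $|a^{(n')}|$ of $b^{(n')}$. Replacing them by $b^{(n')}$ turns the sum into $g_ks\,q'(0)$, with an error of at most $C\epsilon_{ik}g_ks$. □

**THEOREM 4.2.** *For fixed $N\ge3$, $\rho_N(r)\le c_N\ln r+O(\sqrt{\ln r})$.*

*Proof.* Let $\omega_i=\sum_{k\le r}\epsilon_{ik}^2/k^N$. By Lemma 4.1, $\sum_i\omega_i\le2NM^{N-1}H_r$. Relabel the $\mathbf u_i$ so that $\omega_i$ is nonincreasing. Then $\omega_i\le2NM^{N-1}H_r/i$. Put
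$$K_i=\Big\lfloor\big(i/(M^{N-1}H_r)\big)^{1/(N-1)}\Big\rfloor<i .$$
It follows that
$$\sum_{k\le K_i}\lambda_k\epsilon_{ik}^2\le2K_i^{N-1}\omega_i\le4N,\qquad H_{K_i}\ge\frac{\ln i}{N-1}-O(\ln\ln r),$$
where $H_0=0$.

Let $m_{ik}=\beta_N+C\epsilon_{ik}$ for $k\le K_i$, and $m_{ik}=N$ for $K_i<k<i$. Uniformly in $i$,
$$\sum_{k<i}\lambda_km_{ik}^2\le N^2H_i-(N^2-\beta_N^2)H_{K_i}+O(\sqrt{\ln r})\le L,$$
where $L=c_N\ln r+O(\sqrt{\ln r})$.

For the $i$th tuple we stop the telescoping sum at $k=i$, where $|\mathcal A(S_i(\mathbf u_i))|\le g_i$. By (4.1) and Lemma 4.1,
$$|\mathcal A(\mathbf u_i)|\le g_i+\sum_{k<i}m_{ik}g_ks_{ik}\le g_i+\sqrt L\,\Big(\sum_{k\le r}\frac{g_k^2s_{ik}^2}{\lambda_k}\Big)^{1/2}.$$
Taking the Euclidean norm over $i$ and using (4.1) again gives
$$D_r^{1/2}\le\Big(1+\frac{\sqrt L}{1-1/M}\Big)G_r^{1/2}.\qquad\square$$

## 5. Worst-case tensors.

The construction has two stages. We first build a tensor with small trailing norms and large $D_r$. We then modify it so that Algorithm 1 is forced to follow the basis.

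**5.1. A Gaussian lemma.** A *Gaussian matrix* has independent standard normal entries. We use Gaussian concentration and the Sudakov–Fernique inequality. We also use the fact that a $p\times q$ Gaussian matrix has norm at most $\sqrt p+\sqrt q+t$ with probability at least $1-e^{-t^2/2}$ (see [15]). The next lemma is an instance of the Chevet–Gordon inequality [6].

**LEMMA 5.1.** *Let $2\le s<\infty$ and $0<\eta<1$. Let $\Gamma$ be an $m\times n$ Gaussian matrix with $\eta^2\sqrt n\ge C_sm^{1/s}$, where $C_s\ge1$ is a suitable constant depending on $s$. With probability at least $1-e^{-\eta^2n/8}$, every $x\in\mathbb R^n$ admits a splitting*
$$\Gamma x/\sqrt n=y'+y'',\qquad|y'|\le(1+\eta)|x|,\qquad|y''|_s\le2\eta|x|.$$

*Proof.* Let $T=\{z:|z|\le1,\ |z|_{s/(s-1)}\le1/\eta\}$. Its support function at $y$ is $\min\{|y'|+|y''|_s/\eta : y=y'+y''\}$. It therefore suffices to show that
$$Y:=\sup_{z\in T,\,|x|=1}\langle z,\Gamma x\rangle\le(1+\eta)\sqrt n.$$
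On this index set, $\|zx^T-\tilde z\tilde x^T\|_F^2\le|z-\tilde z|^2+|x-\tilde x|^2$. The Sudakov–Fernique inequality gives $\mathbb EY\le\sqrt n+\eta^{-1}\mathbb E|g|_s$, where $g\in\mathbb R^m$ is standard normal. Since $\mathbb E|g|_s\le C_sm^{1/s}/2$ for suitable $C_s$, we get $\mathbb EY\le(1+\eta/2)\sqrt n$. The function $Y$ is 1-Lipschitz in $\Gamma$, and concentration completes the proof. □

**5.2. Small trailing norms and a large diagonal.**

**PROPOSITION 5.2.** *Let $0<c<c_N$. For all large $d$ there are a symmetric tensor $\mathcal B$ on $\mathbb R^d$ and numbers $h_1\ge\cdots\ge h_d>0$ such that $\nu_k(\mathcal B)\le h_k$ for all $k$ and*
$$D_d(\mathcal B)\ge c\,\ln d\,\sum_kh_k^2.$$

*Proof.* Fix a small $\varepsilon>0$. In this proof, constants may depend on $\varepsilon$, and $o(1)$ refers to $d\to\infty$. Let $m$ be the largest power of 2 with $m\le d/2$.

*Step 1: Parameters.* We choose finitely many disjoint intervals $[a_j,b_j]\subset(0,1)$, listed in increasing order. To each we attach an odd admissible polynomial $q_j$ and numbers $\mu_j$, $s_j$.

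- If $N$ is odd, take intervals of total length at least $1-\varepsilon$ with $b_j<3a_j/2$. Let $q_j=\operatorname{Im}(1+\mathrm iy)^N$, $s_j=N$, and $b_j<\mu_j<\min\{1,3a_j/2\}$.
- If $N$ is even, take two intervals and $\mu_1=\mu_2=1$. The first is $[\varepsilon,\frac1{N-1}]$, with $s_1=3/\varepsilon$ and $q_1$ an odd maximizer of (2.2), which has degree at most $N-3$. The second is $[\frac1{N-1}+\varepsilon,1-\varepsilon]$, with $s_2=2N-2$ and $q_2=\operatorname{Im}(1+\mathrm iy)^N$, which has degree $N-1$.

Put $\kappa_j=q_j'(0)>0$. In both cases,
$$b_j<\mu_j\le1,\qquad\frac{\mu_j}{s_j}<\frac{a_j}2,\qquad\sum_j\kappa_j^2(b_j-a_j)\ge c_N-3N^2\varepsilon.\tag{5.1}$$
Let $L_j$ be the set of integers $l$ with $m^{a_j}\le(1+\varepsilon)^l\le m^{b_j}$. For $l\in L_j$ put
$$n_l=\lceil(1+\varepsilon)^l\rceil,\qquad w_l=\kappa_j(1+\varepsilon)^{-l/2},\qquad W_l=\kappa_j\,\varepsilon^{-1/2}(1+\varepsilon)^{(1-l)/2}.$$
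Then $\sum_{l'\in L_j,\,l'\ge l}w_{l'}^2\le W_l^2$. The quantity $Z:=\sum_j\kappa_j^2|L_j|$ is of order $\ln m$. Since $\ln(1+\varepsilon)\le\varepsilon$,
$$\varepsilon Z\ge(c_N-3N^2\varepsilon)\ln m-O(1).\tag{5.2}$$

*Step 2: The tensor.* The coordinates of $\mathbb R^d$ are arranged as follows. First come blocks of sizes $n_l$, $l\in\bigcup_jL_j$, in increasing order of $l$. Their total size is $K=o(m)$. Next come $m$ *leaf* coordinates. The remaining coordinates are unused. We write $x_l$ for the part of $x$ in block $l$.

For each $j$, partition the leaves into $m_j=2^{\lfloor\mu_j\log_2m\rfloor}$ classes of equal size. For even $N$ the classes are singletons. For $l\in L_j$, let $\Gamma_l$ be an $m_j\times n_l$ Gaussian matrix, all independent. For a class $\omega$ of the $j$th partition, define $y_\omega\in\mathbb R^{L_j}$ by
$$y_\omega(l)=(\Gamma_lx_l)_\omega/\sqrt{n_l}.$$
For odd $N$, let $t_\omega$ be the norm of the part of $x$ in class $\omega$. For even $N$, let $t_\omega$ be the single coordinate of $x$ in that class.

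Write $q_j(y)=\sum_{p\text{ odd}}q_{jp}y^p$, and define
$$f_j(t,y)=\Big(\sum_{l\in L_j}w_l\,y(l)\Big)\sum_{p\text{ odd}}q_{jp}\,t^{N-p}|y|^{p-1},$$
$$\mathcal B_j(x)=\sum_\omega f_j(t_\omega,y_\omega),\qquad\mathcal B=\sum_j\mathcal B_j .$$
For odd $N$ only even powers of $t$ occur. Hence $\mathcal B$ is a homogeneous polynomial of degree $N$ in both cases. It vanishes on $F_{K+1}$. Because $q_j$ is admissible,
$$|f_j(t,y)|\le W_l\,(t^2+|y|^2)^{N/2}\quad\text{if }y(l')=0\text{ for all }l'<l.\tag{5.3}$$

*Step 3: Trailing norms.* By (5.1), there is a constant $\gamma>0$ such that Lemma 5.1 applies to every $\Gamma_l$ with $s=s_j$ and $\eta=m^{-\gamma}$. There are $O(\ln m)$ blocks, so with probability $1-o(1)$ its conclusion holds for all of them.

Let $l\in L_j$, and let $x$ be a unit vector that vanishes on the blocks before $l$. Splitting block by block gives $y_\omega=y_\omega'+y_\omega''$, where both parts vanish at $l'<l$. Put $R_\omega=(t_\omega^2+|y_\omega'|^2)^{1/2}$. Then
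$$\sum_\omega R_\omega^2\le(1+\eta)^2,\qquad\Big(\sum_\omega|y_\omega''|^{s_j}\Big)^{1/s_j}\le2\eta,$$
where the second bound uses Minkowski's inequality in $\ell_{s_j/2}$. By (5.3), $\sum_\omega|f_j(t_\omega,y'_\omega)|\le(1+\eta)^NW_l$. Expanding $f_j$ in its second argument gives
$$|f_j(t_\omega,y_\omega)-f_j(t_\omega,y_\omega')|\le CW_l\sum_{p=1}^{\deg q_j}R_\omega^{N-p}|y''_\omega|^p .$$
For each $p$, the sum of $R_\omega^{N-p}|y''_\omega|^p$ over $\omega$ is $O(\eta)$:

- For $p\le N-2$, use $\sum_\omega R_\omega^2\le4$ and $\max_\omega|y''_\omega|\le2\eta$.
- The case $p=N-1$ occurs only when $s_j\le2N-2$. By Cauchy–Schwarz, the sum is at most $2(\sum_\omega|y_\omega''|^{2N-2})^{1/2}=O(\eta)$.
- The case $p=N$ occurs only when $s_j=N$. The sum is then at most $(2\eta)^N$.

Hence $|\mathcal B_j(x)|\le(1+o(1))W_l$. For $j'<j$ we have $\mathcal B_{j'}(x)=0$. For $j'>j$, the same estimate applied to the first block of $L_{j'}$ gives $|\mathcal B_{j'}(x)|=O(m^{-a_{j'}/2})=o(W_l)$.

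Therefore $\nu_k(\mathcal B)\le h_k:=(1+\varepsilon)W_l$ for every coordinate $k$ in block $l$. These numbers are nonincreasing for large $d$. For $k>K$, let $h_k$ be a sufficiently small positive number, the same for all such $k$. Then
$$\sum_kh_k^2=(1+o(1))(1+\varepsilon)^3Z/\varepsilon.\tag{5.4}$$

*Step 4: A competing family.* Define a $K\times m$ matrix $\Phi$ as follows. For $l\in L_j$, the part of its $i$th column in block $l$ is $m^{-1/2}$ times the row of $\Gamma_l$ indexed by the class of leaf $i$. With probability $1-o(1)$, all rows of all the $\Gamma_l$ have squared norm $(1+o(1))n_l$, uniformly. So the columns of $\Phi$ have norm $o(1)$, uniformly.

We claim that $\|\Phi\|_2\le1+o(1)$ with probability $1-o(1)$. The rows belonging to $L_j$ form the matrix $\Phi_j=m_j^{-1/2}\widetilde\Gamma_j^TJ_j$. Here $\widetilde\Gamma_j$ is the $m_j\times K_j$ Gaussian matrix obtained by placing the $\Gamma_l$, $l\in L_j$, side by side, and the orthonormal rows of $J_j$ are the normalized indicators of the classes. Since $K_j=O(m^{b_j})=o(m_j)$, we have $\|\Phi_j\|_2\le1+o(1)$.

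For $j<j'$, condition on $\Phi_j$ and put $X=\Phi_jJ_{j'}^T$. Then $\Phi_j\Phi_{j'}^T=m_{j'}^{-1/2}X\widetilde\Gamma_{j'}$ has the law of $m_{j'}^{-1/2}(XX^T)^{1/2}$ times a $K_j\times K_{j'}$ Gaussian matrix. Its norm is $O(\sqrt{K_{j'}/m_{j'}})=o(1)$ with probability $1-o(1)$. The number of intervals is fixed, so the claim follows. Fix a realization with all the properties found so far.

Let $\widehat\Phi=\Phi/\max\{1,\|\Phi\|_2\}$. The columns $u_1,\dots,u_m$ of
$$\begin{bmatrix}\widehat\Phi\\(I-\widehat\Phi^T\widehat\Phi)^{1/2}\\0\end{bmatrix}$$
are orthonormal. Write $u_i=\ell_i+\Delta_i$, where $\ell_i$ is the $i$th leaf basis vector. Since $(1-\sqrt{1-t})^2\le t$ on $[0,1]$, the number $|\Delta_i|^2$ is at most twice the squared norm of the $i$th column of $\Phi$. Thus $\max_i|\Delta_i|=o(1)$.

Now expand $\mathcal B(\ell_i+\Delta_i)$ in $\Delta_i$. The constant term is zero. Only the classes containing $i$ and the terms with $p=1$ contribute to the linear term, which equals
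$$\sum_j\kappa_j\sum_{l\in L_j}w_l\,(1+o(1))\sqrt{n_l/m}=(1+o(1))\,Z/\sqrt m .$$
Every other term has at least two arguments equal to $\Delta_i$. By Lemma 3.1 with $r=m$, and by (5.4), their sum is at most
$$o(1)\,\sqrt Z\,\big(|\Lambda^{-1/2}u_i|+|\Lambda^{-1/2}\ell_i|\big).$$
By (3.1), the Euclidean norm of these remainders over $i$ is $o(\sqrt{ZH_m})=o(Z)$. Hence
$$D_d(\mathcal B)\ge D_m(\mathcal B)\ge(1-o(1))Z^2.$$
Together with (5.2) and (5.4), this proves the proposition when $\varepsilon$ is small enough. □

**5.3. Forcing the steps.** Adding a diagonal tensor can steer Algorithm 1, provided the slices of the original tensor are small.

**LEMMA 5.3.** *For each $\varepsilon\in(0,1)$ there is $\delta=\delta(N,\varepsilon)>0$ with the following property. Let $\mathcal B$ be a symmetric tensor on $\mathbb R^r$, and let $h_1\ge\cdots\ge h_r>0$ satisfy $\nu_k(\mathcal B)\le h_k$. Suppose that*
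$$|\mathcal B(e_l,x^{(2)},\dots,x^{(N)})|\le\delta h_k\quad\text{for all }l\ge k\text{ and all unit }x^{(n)}\in F_k.\tag{5.5}$$
*Then there is a symmetric tensor $\mathcal A$ on $\mathbb R^r$ such that*

(i) *every run of Algorithm 1 chooses $\pm e_k$ in each mode at step $k$, and $0<g_k\le(1+2\varepsilon)h_k$;*

(ii) *$\mathcal A(e_k,\dots,e_k,\cdot)=g_ke_k$ for all $k$;*

(iii) *$D_r(\mathcal A)^{1/2}\ge D_r(\mathcal B)^{1/2}-(\varepsilon\sqrt{H_r}+3)(\sum_kh_k^2)^{1/2}$.*

*Proof.* Let $z_l=\mathcal B(e_l,\dots,e_l,\cdot)$. The monomials of $\mathcal B(x)$ in which some variable has exponent at least $N-1$ sum to
$$\mathcal C(x)=\sum_l\Big(Nx_l^{N-1}\langle z_l,x\rangle-(N-1)\langle z_l,e_l\rangle x_l^N\Big).$$
By (5.5), $\nu_k(\mathcal C)\le2N\delta h_k$. Thus $\mathcal B-\mathcal C$ has trailing norms at most $(1+2N\delta)h_k$, and it satisfies (5.5) with $\delta'=(2N+1)\delta$ in place of $\delta$. Its entries with at least $N-1$ equal indices vanish. Put
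$$\mathcal A_0(x)=\mathcal B(x)-\mathcal C(x)+(1+\varepsilon)\sum_lh_lx_l^N .$$

We claim that $\nu_k(\mathcal A_0)=(1+\varepsilon)h_k$, which is its value at $e_k$. Suppose instead that $\nu:=\nu_k(\mathcal A_0)$ is larger, and let the unit vector $x\in F_k$ attain it. For $l\ge k$, write $x=\pm a\,e_l+b\,z$, where $z\in F_k$ is a unit vector orthogonal to $e_l$, $a,b\ge0$ and $a^2+b^2=1$. Here $b>0$, because $|\mathcal A_0(e_l)|<\nu$. The term of order $a^{N-1}b$ in the expansion of $\mathcal A_0(x)$ vanishes, so
$$\nu\le\nu\,(a^N+b^N)+2^N\delta'h_k\,ab^2 .$$
Since $1-a^N-b^N\ge a^2(1-a)+b^2(1-b)\ge a^2b^2$ and $\nu\ge h_k$, we get $|x_l|=a\le2^N\delta'$. This holds for every $l\ge k$. Consequently
$$\nu\le(1+2N\delta)h_k+(1+\varepsilon)2^N\delta'h_k<(1+\varepsilon)h_k$$
when $\delta$ is small, a contradiction.

Finally, let $\mathcal A=\mathcal A_0+\sum_l\tau_le_l^{\otimes N}$ with $\varepsilon h_r>\tau_1>\cdots>\tau_r>0$. On $F_k$, the added multilinear form attains its norm $\tau_k$ only when all arguments are $\pm e_k$. This proves (i) by induction on $k$, with $g_k=(1+\varepsilon)h_k+\tau_k$. Property (ii) holds by construction.

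For (iii), note that $\mathcal A-\mathcal B+\mathcal C$ is diagonal, with Frobenius norm at most $3(\sum h_k^2)^{1/2}$. By Theorem 3.2, $D_r(\mathcal C)^{1/2}\le2N^2\delta\sqrt{H_r}\,(\sum h_k^2)^{1/2}$. It suffices to take $2N^2\delta\le\varepsilon$. □

**5.4. The sharp constant.**

**THEOREM 5.4.** *Fix $N\ge3$ and $0<c<c_N$. For every sufficiently large $r$ there is a symmetric $r\times\cdots\times r$ tensor of order $N$ on which every step of Algorithm 1 is unique up to signs and*
$$D_r\ge c\,(\ln r)\,G_r .$$
*Consequently $\rho_N(r)=(c_N+o(1))\ln r$.*

*Proof.* Choose $c<c'<c_N$ and a small $\varepsilon>0$, and take $\delta$ from Lemma 5.3. Fix a power of 2, $M\ge\delta^{-2}$, and let $d=\lfloor r/M\rfloor$. Take $\mathcal B$ and $h_k$ from Proposition 5.2 with constant $c'$. Let $\mathcal B'$ be the direct sum of $M$ copies of $\mathcal B$, padded with zeros to dimension $r$. Then $D_r(\mathcal B')\ge MD_d(\mathcal B)$.

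For each $k$, replace the $M$ copies of $e_k$ by their combinations under a normalized Hadamard matrix. Order the resulting groups of basis vectors by $k$, and put the padding coordinates last. Let $h'$ repeat each $h_k$ exactly $M$ times and equal $h_d$ on the padding coordinates. Then $\sum h_k'^2\le M(1+1/d)\sum h_k^2$.

For two or more unit vectors, the products of the norms of their components in the $M$ copies sum to at most 1. It follows that $\nu_k(\mathcal B')\le h'_k$. Each new basis vector has components of norm at most $M^{-1/2}$ in the copies, and $N-1\ge2$. So the same observation gives (5.5) with constant $M^{-1/2}\le\delta$.

Apply Lemma 5.3 to $\mathcal B'$. Since $\ln d=\ln r-O(1)$, the resulting tensor satisfies
$$\Big(\frac{D_r}{G_r}\Big)^{1/2}\ge\frac{\sqrt{c'}-\varepsilon-o(1)}{1+2\varepsilon}\,\sqrt{\ln r}.$$
For small $\varepsilon$ this proves the first claim. The second follows from it and Theorem 4.2. □

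Recall that an LROAT update replaces the side-matrix $U^{(n)}$ by an orthogonal polar factor of $V^{(n)}\Sigma$. Here $\Sigma=\operatorname{diag}(\mathcal A(\mathbf u_i))$, and the $i$th column of $V^{(n)}$ is the contraction of $\mathcal A$ with $\mathbf u_i$ in all modes except $n$. An update never decreases the objective in (2.1) [3, Theorem 5.4].

**COROLLARY 5.5.** *For fixed $N\ge3$, the worst-case ratio remains $(c_N+o(1))\ln r$ if the tensors are required to be symmetric, if ties in Algorithm 1 are broken optimally, and if its output is refined by any number of LROAT updates.*

*Proof.* None of these changes increases the ratio. The tensors of Theorem 5.4 are symmetric and have no ties. By Lemma 5.3(ii), the output of Algorithm 1 on them satisfies $V^{(n)}\Sigma=U^{(n)}\operatorname{diag}(g_1^2,\dots,g_r^2)$ for every $n$. This matrix is nonsingular, so its orthogonal polar factor is $U^{(n)}$ and no update changes anything. □

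## 6. Concluding remarks.

For matrices, choosing orthogonal terms one at a time loses nothing. For real tensors of any fixed higher order, it loses a factor $(c_N+o(1))\ln r$ of the squared norm in the worst case. The incremental approximation is therefore an initial guess for LROAT whose guarantee does not involve the dimensions of the tensor, although LROAT cannot improve that guarantee asymptotically.

These statements concern the squared norm of the approximation and not the ratio of the residual errors. The tensors that approach the constant $c_N$ are very large, and Example 3.3 is a better source of test problems.

Several questions remain. We have not found a closed form for $\beta_N$ when $N\ge6$ is even, nor the second term of $\rho_N(r)$. The construction also relies on $\operatorname{Im}(1+\mathrm iy)^N$ being admissible, which fails for complex $y$. The sharp constant for complex tensors is thus a separate problem.

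## REFERENCES

[1] A. Agrachev, K. Kozhasov, and A. Uschmajew, *Chebyshev polynomials and best rank-one approximation ratio*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 308–331.

[2] S. Banach, *Über homogene Polynome in $(L^2)$*, Studia Math., 7 (1938), pp. 36–44.

[3] J. Chen and Y. Saad, *On the tensor SVD and the optimal low rank orthogonal approximation of tensors*, SIAM J. Matrix Anal. Appl., 30 (2009), pp. 1709–1734.

[4] M. Fahrbach and M. Ghadiri, *A tight lower bound for the approximation guarantee of higher-order singular value decomposition*, arXiv:2508.06693, 2025.

[5] R. Ge and T. Ma, *Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms*, in Proc. of APPROX/RANDOM, 2015.

[6] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel J. Math., 50 (1985), pp. 265–289.

[7] C. J. Hillar and L.-H. Lim, *Most tensor problems are NP-hard*, J. ACM, 60 (2013), article 45.

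[8] S. Hu and K. Ye, *Linear convergence of an alternating polar decomposition method for low rank orthogonal tensor approximations*, Math. Program., 199 (2023), pp. 1305–1364.

[9] T. G. Kolda, *Orthogonal tensor decompositions*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 243–255.

[10] T. G. Kolda, *A counterexample to the possibility of an extension of the Eckart–Young low-rank approximation theorem for the orthogonal rank tensor decomposition*, SIAM J. Matrix Anal. Appl., 24 (2003), pp. 762–767.

[11] B. Korte and D. Hausmann, *An analysis of the greedy heuristic for independence systems*, Ann. Discrete Math., 2 (1978), pp. 65–74.

[12] C. Mu, D. Hsu, and D. Goldfarb, *Greedy approaches to symmetric orthogonal tensor decomposition*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1210–1226.

[13] A. Pietsch, *Eigenvalues and s-Numbers*, Cambridge University Press, 1987.

[14] A. Ribot, E. Horobeţ, A. Seigal, and E. T. Turatti, *Decomposing tensors via rank-one approximations*, arXiv:2411.15935, 2024.

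[15] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[16] Y. Yang, *On approximation algorithm for orthogonal low-rank tensor approximation*, arXiv:2012.14594.

[17] T. Zhang and G. H. Golub, *Rank-one approximation to high order tensors*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 534–550.

[18] A. Zygmund, *Trigonometric Series*, Vol. II, 2nd ed., Cambridge University Press, 1959.
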